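# A short proof of the consistency of the corrected Bayesian information criterion for stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Hu, Qin, Yan and Zhao (2020) states that their corrected Bayesian information criterion (CBIC) is consistent for the number $k$ of communities in a stochastic block model, where $k=o((n/\log n)^{1/2})$ may grow with the number $n$ of nodes. We give a short, self-contained proof that bounds one quantity, the expected square root of the likelihood ratio. A union bound handles underfitting. The Cauchy–Schwarz inequality, applied after averaging over permutations of the nodes, handles overfitting. No limiting distribution is needed, and the maximizing assignment is never located. The argument also makes the constant in the threshold for the tuning parameter explicit, and it covers sparse networks.

**KEY WORDS:** Consistency; Hellinger affinity; model selection; permutation invariance; stochastic block model.

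## 1 Introduction

Many networks are made of groups of nodes with similar patterns of connection. The stochastic block model (SBM) of Holland, Laskey and Leinhardt (1983) describes this as follows. Each of $n$ nodes has a label $z(i)\in[k]=\{1,\dots,k\}$. The entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means $\theta_{z(i)z(j)}$, where $\theta$ is a symmetric $k\times k$ matrix.

Likelihood-based rules for choosing $k$ were proposed by Daudin, Picard and Robin (2008), Saldaña, Yu and Feng (2017) and Wang and Bickel (2017), among others. Hu et al. (2020) introduced the CBIC, which subtracts

$$\lambda n\log k+\frac{k(k+1)}2\log n$$

from the profile log-likelihood. Their Theorem 4 asserts its consistency for growing $k$. The proof goes through five lemmas and three theorems. It locates the maximizing assignment by separate global and local analyses, and then derives a normal limit, a Wilks expansion and an overfitting bound. It starts from a lemma of Wang and Bickel (2017), according to which the best underfitted model merges two true communities.

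For fixed $k$, related criteria have been studied by information-theoretic methods (Cerqueira and Leonardi, 2020; Cerqueira and Baptistão, 2026). The closest work is that of Cerqueira, Leonardi and Matias (2026) on the penalized marginal likelihood. They exclude overfitting by summing the maximized likelihood over all graphs. They also point out that the convexity behind the merging lemma fails in general, and they repair the underfitting argument for fixed $k$. These results do not give the CBIC theorem. That theorem allows $k$ to grow, and its threshold for $\lambda$ requires an overfitting bound with leading term $n\log k'-Cn$, where $k'$ is the fitted number of communities. Summation over all graphs gives only $n\log k'$.

Our proof rests on two observations. First, the best merger need not be optimal. It is enough that it be optimal up to a constant factor, and this follows from the triangle inequality. Second, the maximized likelihood is invariant under permutations of the nodes, while the permuted copies of the true distribution are nearly orthogonal. The Cauchy–Schwarz inequality turns this into the missing term $-Cn$.

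The tools are classical. Square roots of likelihood ratios were used to analyze penalized likelihood by Barron and Cover (1991), and the sum of maximized likelihoods is that of Shtarkov (1987). The passage from clustering rows to clustering rows and columns is known in biclustering (Puolamäki, Hanhijärvi and Garriga, 2007; Jegelka, Sra and Banerjee, 2008). Averaging over a group is standard in invariant testing (Lehmann and Romano, 2005). We are not aware of an earlier use of it to sharpen an overfitting bound for the SBM.

Section 2 recalls the criterion and the conditions. Section 3 states the bounds on the log-likelihood ratio, and Section 4 states the consistency results. Section 5 is a brief discussion. The proofs are collected in the Appendix, where Sections 6.1–6.3 contain the whole proof of the main theorem.

## 2 Corrected BIC

Let $\Theta_{k'}$ be the set of symmetric $k'\times k'$ matrices with entries in $[0,1]$, and put $d_{k'}=k'(k'+1)/2$. For $z\in[k']^n$, let $n_{ab}$ and $m_{ab}$ count the node pairs and the edges with labels $\{a,b\}$. With $0^0=1$, the likelihood and its maximum are

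$$f(A|\theta,z)=\prod_{a\le b}\theta_{ab}^{m_{ab}}(1-\theta_{ab})^{n_{ab}-m_{ab}},\qquad M_{k'}(A)=\max_{z\in[k']^n}\sup_{\theta\in\Theta_{k'}}f(A|\theta,z).$$

For a tuning parameter $\lambda\ge0$, the CBIC is

$$\ell(k')=\log M_{k'}(A)-\lambda n\log k'-d_{k'}\log n.$$

The true parameters $k,\theta^*,z^*$ may depend on $n$. We write $f^*=f(\cdot|\theta^*,z^*)$, and $n_1,\dots,n_k$ for the true community sizes.

Let $D(p\|q)$ be the Kullback–Leibler divergence between Bernoulli distributions. For $k'<k$, the normalized expected log-likelihood ratio of the best merger into $k'$ communities is

$$\mu_{k'}=-\frac1{n^2}\min_{h:[k]\to[k']}\ \min_{\theta\in\Theta_{k'}}\ \sum_{i<j}D\big(\theta^*_{z^*(i)z^*(j)}\,\big\|\,\theta_{h(z^*(i))h(z^*(j))}\big).\tag{2.1}$$

The inner minimum is attained at weighted averages of the entries of $\theta^*$, and $\mu_{k'}\le\mu_{k-1}\le0$. The conditions of Hu et al. (2020) are as follows, with constants $C_1,\eta>0$.

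- **(A1)** $\min_a n_a\ge C_1n/k$.
- **(A2)** The rows of $\theta^*$ are distinct.
- **(A3)** The entries of $\theta^*$ lie in $[\eta,1-\eta]$.
- **(A4)** $n\mu_{k'}/\log k\to-\infty$ for $k'<k$.

Hu et al. display $\mu$ only for $k'=k-1$, and their printed sum retains only the pairs inside the merged community. The other pairs contribute nonpositive terms to (2.1). A literal reading of their formula therefore strengthens (A4), and our results cover that reading too.

Condition (A4) has content only for $k\ge2$. We treat $k=1$ separately, in Proposition 1 and Corollary 3.

## 3 Bounds on the log-likelihood ratio

Define $L_{k,k'}=\log M_{k'}(A)-\log f^*(A)$.

### 3.1 $k'<k$

**Theorem 1.** *Let $A\sim f^*$, assume (A1)–(A4), and let $2\le k=o((n/\log n)^{1/2})$. With probability tending to one,*

$$L_{k,k'}\le-\frac{\eta}{32}\,n^2|\mu_{k'}|\quad\text{for all }k'<k.$$

### 3.2 $k'=k$

Here we need only the trivial bound $L_{k,k}\ge0$. It gives, for every $k'$,

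$$\ell(k')-\ell(k)\le L_{k,k'}-\lambda n\log(k'/k)-(d_{k'}-d_k)\log n.\tag{3.1}$$

### 3.3 $k'>k$

Let $H=\sum_a(n_a/n)\log(n/n_a)$ be the entropy of the true community proportions. For $k\ge2$, (A1) implies

$$H\ge-\log\max_a\frac{n_a}n\ge1-\max_a\frac{n_a}n\ge\frac{C_1(k-1)}k\ge\frac{C_1}2.\tag{3.2}$$

**Theorem 2.** *Under the assumptions of Theorem 1, fix $\beta\in(0,1)$. With probability tending to one,*

$$L_{k,k'}\le n\log k'-\beta nH+d_{k'}\log n\quad\text{for all }k'>k.$$

For a single community $H=0$, and the following bound takes its place.

**Proposition 1.** *Let $A\sim f^*$ with $k=1$, and assume (A3). There is a constant $B=B(\eta)>0$ such that, with probability tending to one,*

$$\begin{aligned}L_{1,k'}&\le n\log k'-n(k')^{-B}&&\text{for all }2\le k'\le\log n,\\ L_{1,k'}&<n\log k'+(d_{k'}-1)\log n&&\text{for all }k'>\log n.\end{aligned}$$

## 4 Consistency of the CBIC

Theorem 4 of Hu et al. (2020) states that $P(\ell(k')>\ell(k))\to0$ for $k'<k$, and also for $k'>k$ provided that

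$$\lambda>\frac{\alpha\log k'}{\log k'-\log k},\qquad \alpha=1-\frac C{\log k'}+\frac{2\log n+\log k}{n\log k'}.\tag{4.1}$$

Here $C$ is an unspecified positive constant. Their statement gives this expression as an upper bound for $\alpha$, and it is the value produced by the last step in the proof of their Lemma 5. The next theorem gives their result simultaneously in $k'$, with an explicit $C$.

**Theorem 3.** *Let $A\sim f^*$, assume (A1)–(A4), and let $2\le k=o((n/\log n)^{1/2})$. Fix $\beta\in(0,1)$.*

*(i) For every fixed $\lambda$, and more generally for $\lambda=o(n|\mu_{k-1}|/\log k)$, with probability tending to one $\ell(k')<\ell(k)$ for all $k'<k$.*

*(ii) For every $\lambda=\lambda_n$, with probability tending to one $\ell(k')<\ell(k)$ for all $k'>k$ such that*

$$\lambda\ge\frac{\log k'-\beta H}{\log k'-\log k}.\tag{4.2}$$

*In particular, (ii) holds with (4.1) in place of (4.2), for any constant $0<C<C_1/2$.*

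The explicit threshold has the following consequence for the maximizer $\hat k$ of $\ell$ over all positive integers.

**Corollary 1.** *Under the assumptions of Theorem 3, let $k$ and $\lambda$ be fixed, with*

$$\lambda>1+\frac{\log k-\liminf_n H}{\log(1+1/k)}.$$

*Then $P(\hat k=k)\to1$. For communities of asymptotically equal sizes, every $\lambda>1$ suffices.*

The next statement contains the sparse result in Corollary 5 of Hu et al. (2020).

**Corollary 2.** *Theorem 3 remains true if (A3) is replaced by $\theta^*=\rho_n\tilde\theta^*$, where $0<\rho_n\le1$ and the entries of $\tilde\theta^*$ lie in $[\eta,1-\eta]$.*

Finally, one may read (A4) as vacuous and admit $k=1$.

**Corollary 3.** *Let $A\sim f^*$ with $k=1$, and assume (A3). With probability tending to one, $\ell(k')<\ell(1)$ for every $k'\ge2$ if $\lambda\ge1$, and for every $2\le k'\le\log n$ such that $\lambda\ge1-(k')^{-B}/\log k'$.*

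Thus (4.1) suffices for $k=1$ as well. If $k'$ is bounded by $K$, take $C=K^{-B}$. If $k'\to\infty$, then (4.1) forces a fixed $\lambda$ to be at least $1$, whatever the constant $C$.

## 5 Discussion

The proof gives each term of the penalty a role. The term $d_{k'}\log n$ pays for the maximization over $\theta$. The maximization over $z$ costs at most $n\log k'$, and symmetry recovers nearly $nH$ of this. For communities of equal sizes the difference is $n\log(k'/k)$, which is the increment of the first penalty term at $\lambda=1$.

We do not claim that (4.2) is the smallest possible threshold, or that the dependence on $k'$ in Proposition 1 is optimal. The limiting distributions and the degree-corrected extension in Hu et al. (2020) are separate results, which we neither use nor reprove.

## 6 Appendix

For functions of the graph, write $\langle u,v\rangle=\sum_Au(A)v(A)$. Markov's inequality gives

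$$P(L_{k,k'}>t)\le e^{-t/2}\,Ee^{L_{k,k'}/2}=e^{-t/2}\big\langle\sqrt{M_{k'}},\sqrt{f^*}\big\rangle.\tag{6.1}$$

Theorems 1 and 2 both follow from bounds on this inner product.

Let $Q(\theta,z)$ be the $n\times n$ matrix with entries $\theta_{z(i)z(j)}$, diagonal included. Put $Q^*=Q(\theta^*,z^*)$, and let $r_a\in\mathbb R^n$ be the row of $Q^*$ shared by the nodes of community $a$. Norms are Euclidean for vectors and Frobenius for matrices.

Since $|\sqrt x-\sqrt y|\ge|x-y|/2$ on $[0,1]$,

$$\sqrt{pq}+\sqrt{(1-p)(1-q)}=1-\tfrac12(\sqrt p-\sqrt q)^2-\tfrac12\big(\sqrt{1-p}-\sqrt{1-q}\big)^2\le e^{-(p-q)^2/4}.$$

Multiplying over node pairs, we obtain for $Q=Q(\theta,z)$

$$\big\langle\sqrt{f(\cdot|\theta,z)},\sqrt{f^*}\big\rangle\le\exp\Big(-\frac14\sum_{i<j}(Q_{ij}-Q^*_{ij})^2\Big).\tag{6.2}$$

We also use the following consequence of $\log x\le x-1$:

$$D(p\|q)\le\frac{(p-q)^2}{q(1-q)}.\tag{6.3}$$

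### 6.1 Proofs for Theorem 1

**Lemma 1.** *Assume (A3). If a real $n\times n$ matrix $Q$ has at most $k'<k$ distinct rows, then $\|Q^*-Q\|^2\ge\eta n^2|\mu_{k'}|/4$.*

*Proof.* Let the rows of $Q$ lie among $q_1,\dots,q_{k'}$. For each $a$, let $q_{h(a)}$ be one nearest to $r_a$, and put $z=h\circ z^*$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that averages coordinates within each class of $z$. A mean minimizes the sum of squared distances, so

$$\|Q^*-\Pi Q^*\|^2\le\sum_an_a\|r_a-q_{h(a)}\|^2\le\|Q^*-Q\|^2.$$

Since $Q^*$ and $\Pi$ are symmetric and $\Pi$ is a contraction,

$$\|Q^*-\Pi Q^*\Pi\|\le\|Q^*-\Pi Q^*\|+\|\Pi(Q^*-Q^*\Pi)\|\le2\|Q^*-Q\|.$$

Now $\Pi Q^*\Pi=Q(\theta,z)$ for some $\theta\in\Theta_{k'}$ with entries in $[\eta,1-\eta]$. Use this pair $(h,\theta)$ in (2.1). The denominators in (6.3) are then at least $\eta/2$, and each pair $i<j$ appears twice in the Frobenius norm. Hence $n^2|\mu_{k'}|\le\eta^{-1}\|Q^*-\Pi Q^*\Pi\|^2\le4\eta^{-1}\|Q^*-Q\|^2$. ∎

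*Proof of Theorem 1.* Given $z$, the maximizer $\theta_{ab}=m_{ab}/n_{ab}$ takes at most $n^2$ values as $A$ varies (set $0/0=0$). So $M_{k'}$ is the maximum of a fixed list of at most $(k')^nn^{2d_{k'}}$ likelihoods $f(\cdot|\theta,z)$, and $\sqrt{M_{k'}}$ is at most the sum of their square roots.

Apply (6.2) and Lemma 1 to each term. The diagonal contributes at most $n$ to $\|Q^*-Q\|^2$, so

$$\big\langle\sqrt{M_{k'}},\sqrt{f^*}\big\rangle\le(k')^nn^{2d_{k'}}\exp\Big(\frac n8-\frac\eta{32}n^2|\mu_{k'}|\Big)\le\exp\Big(O(n\log k)-\frac\eta{32}n^2|\mu_{k'}|\Big).$$

Take $t=-\eta n^2|\mu_{k'}|/32$ in (6.1). By (A4) and $|\mu_{k'}|\ge|\mu_{k-1}|$, the probability is at most $e^{-n}$ for large $n$, uniformly in $k'<k$. Sum over $k'$. ∎

### 6.2 Proofs for Theorem 2

The next lemma is the usual estimate of Shtarkov's sum.

**Lemma 2.** *If $n\ge18$ and $z\in[k']^n$, then $\sum_A\sup_\theta f(A|\theta,z)\le n^{d_{k'}}$. Consequently $\sum_AM_{k'}(A)\le(k')^nn^{d_{k'}}$.*

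*Proof.* The sum factors over the $d_{k'}$ blocks, and an empty block contributes $1$. A block with $1\le N\le n^2/2$ pairs contributes

$$\sum_{m=0}^N\binom Nm\Big(\frac mN\Big)^m\Big(1-\frac mN\Big)^{N-m}\le2+\sum_{m=1}^{N-1}\sqrt{\frac N{2\pi m(N-m)}}\le2+\sqrt{\frac{\pi N}2}\le n.$$

The first inequality holds because the Stirling ratio $j!/(\sqrt{2\pi j}\,(j/e)^j)$ decreases to $1$. The second holds because $(x(N-x))^{-1/2}$ is convex and has integral $\pi$ over $(0,N)$. ∎

*Proof of Theorem 2.* Let $\delta=\min_{a\ne b}\|r_a-r_b\|^2$. Replacing the $n_a\le n$ rows $r_a$ of $Q^*$ by $r_b$ leaves at most $k-1$ distinct rows. Lemma 1 therefore gives $\delta\ge\eta n|\mu_{k-1}|/4$, and (A4) gives $\delta/\log k\to\infty$.

Put $\epsilon=(1-\beta)/2$. In each community $a$, call $\lfloor\epsilon n_a\rfloor$ of the nodes *frozen* and the other $s_a$ nodes *free*. By (A1), $\lfloor\epsilon n_a\rfloor\ge\epsilon n_a/2$ for all $a$ when $n$ is large. Let $\mathcal O$ be the set of assignments obtained from $z^*$ by permuting the free nodes, and define

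$$g=\frac1{|\mathcal O|}\sum_{z\in\mathcal O}\sqrt{f_z},\qquad f_z=f(\cdot|\theta^*,z).$$

If a function $u$ of the graph is invariant under these permutations, then $\langle u,\sqrt{f_z}\rangle$ is the same for all $z\in\mathcal O$, so $\langle u,\sqrt{f^*}\rangle=\langle u,g\rangle$. Both $\sqrt{M_{k'}}$ and $g$ are invariant. By the Cauchy–Schwarz inequality and Lemma 2,

$$\big\langle\sqrt{M_{k'}},\sqrt{f^*}\big\rangle^2=\big\langle\sqrt{M_{k'}},g\big\rangle^2\le\langle g,g\rangle\sum_AM_{k'}(A)\le\big\langle g,\sqrt{f^*}\big\rangle\,(k')^nn^{d_{k'}}.\tag{6.4}$$

It remains to bound $\langle g,\sqrt{f^*}\rangle$. For $z\in\mathcal O$, keep in (6.2) only the pairs made of one free and one frozen node. Each node $i$ with $z(i)\ne z^*(i)$ is free, and its pairs contribute at least $(\epsilon/2)\|r_{z(i)}-r_{z^*(i)}\|^2\ge\epsilon\delta/2$ to the sum. Thus

$$|\mathcal O|\,\big\langle g,\sqrt{f^*}\big\rangle\le\sum_{z\in[k]^n}e^{-(\epsilon\delta/8)\,\#\{i:\,z(i)\ne z^*(i)\}}\le\big(1+ke^{-\epsilon\delta/8}\big)^n=e^{o(n)}.\tag{6.5}$$

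Let $s=\sum_as_a$. The standard estimate $s!/\prod_as_a!\ge(s+1)^{-k}\prod_a(s/s_a)^{s_a}$ (Cover and Thomas, 2006, Theorem 11.1.3), together with $s_a\ge(1-\epsilon)n_a$, gives

$$\log|\mathcal O|\ge(1-\epsilon)\sum_an_a\log\frac s{s_a}-k\log(n+1)\ge(1-\epsilon)nH-o(n).\tag{6.6}$$

The last step uses the nonnegativity of the divergence between $(n_a/n)_a$ and $(s_a/s)_a$.

Insert (6.4)–(6.6) into (6.1), with $t=n\log k'-\beta nH+d_{k'}\log n$. This gives

$$P(L_{k,k'}>t)\le\exp\big(-\epsilon nH/2+o(n)\big)$$

uniformly in $k'$. By (3.2), the sum of these bounds over $k'\le n$ tends to zero. For $k'>n$ we have $L_{k,k'}=L_{k,n}$, so the claim follows from the case $k'=n$. ∎

### 6.3 Proof of Theorem 3

Note that $d_k\log n=o(n)$. For $k'<k$, (3.1) and Theorem 1 give

$$\ell(k')-\ell(k)\le-\frac\eta{32}n^2|\mu_{k-1}|+\lambda n\log k+o(n),$$

which is negative for large $n$ by (A4) and the assumption on $\lambda$.

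For $k'>k$ satisfying (4.2), apply Theorem 2 with some $\beta'\in(\beta,1)$. Then (3.1) gives

$$\ell(k')-\ell(k)\le-(\beta'-\beta)nH+d_k\log n,$$

which is negative for large $n$ by (3.2). Finally, if $C<C_1/2$, then (4.1) and (3.2) imply (4.2) with $\beta=2C/C_1$. ∎

### 6.4 Proofs of Corollaries 1 and 2

For Corollary 1, choose $\beta<1$ such that $(\lambda-1)\log(1+1/k)\ge\log k-\beta H$ for large $n$. Since $H\le\log k$, we have $\lambda>1$, so (4.2) holds for all $k'\ge k+1$. Apply Theorem 3. ∎

For Corollary 2, write $\rho=\rho_n$. If $p\le\rho$, then $(\sqrt p-\sqrt q)^2\ge(p-\min(q,\rho))^2/(4\rho)$. So (6.2) holds with $1/(8\rho)$ in place of $1/4$ and with the entries of $Q$ truncated at $\rho$. Truncation does not increase the number of distinct rows, and the diagonal now contributes at most $n\rho^2$.

In Lemma 1 the denominators from (6.3) are at least $\eta\rho/2$, so its lower bound becomes $\eta\rho n^2|\mu_{k'}|/4$. The factors $\rho$ cancel. Theorem 1 then holds with $64$ in place of $32$. In (6.5) the exponent $\epsilon\delta/8$ becomes $\epsilon\delta/(16\rho)$, and $\delta/(\rho\log k)\to\infty$. The rest is unchanged. ∎

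### 6.5 Proofs for a single community

Here we improve the first-moment bound by showing that a maximizer has many nearly optimal neighbours, a familiar device in random optimization.

*Proof of Proposition 1.* Write $q=k'$, $p=\theta^*$, $L=L_{1,q}$ and

$$Z=\sum_{z\in[q]^n}\sup_\theta\frac{f(A|\theta,z)}{f^*(A)}.$$

By Lemma 2, each term has mean at most $n^{d_q}$.

First let $\log n<q\le n$. Splitting a class cannot lower the profile likelihood, so some maximizer uses all $q$ labels. Renaming its labels gives $Z\ge q!\,e^L$. By Markov's inequality, the asserted bound fails with probability at most $n/q!$, and $\sum_{q>\log n}n/q!\to0$. The case $q>n$ follows from $q=n$.

Now let $2\le q\le\log n$. Call $z$ *balanced* if all its class sizes lie in $[n/(2q),3n/(2q)]$. By Hoeffding's (1963) inequality, the proportion of unbalanced assignments is at most $2qe^{-n/(2q^2)}$. Let $Z_0$ be their contribution to $Z$. With probability at least $1-2(\log n)/n$, neither $Z$ nor $Z_0$ exceeds $n$ times its mean for any such $q$. On this event,

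$$\log Z\le n\log q+O(\log^3n),\qquad\log Z_0\le n\log q-\frac n{2q^2}+O(\log^3n).\tag{6.7}$$

Fix $A$ in this event, and let $(\hat\theta,\hat z)$ be a maximizer. If $\hat z$ is unbalanced, then $L\le\log Z_0$.

Suppose that $\hat z$ is balanced, so that all its pair counts $n_{ab}$ are within absolute constant factors of $n^2/q^2$. We have $L=\sum_{a\le b}n_{ab}D(\hat\theta_{ab}\|p)\le\log Z\le2n\log q$. Pinsker's inequality $D(x\|p)\ge2(x-p)^2$ gives

$$V:=\sum_{a,b}(\hat\theta_{ab}-p)^2=O(q^2\log q/n)=o(1).$$

In particular, all $\hat\theta_{ab}$ lie in $[\eta/2,1-\eta/2]$. On this interval, (6.3) gives $D(x\|x')\le(8/\eta)\{(x-p)^2+(x'-p)^2\}$.

Let $y(i)=\hat z(i)+\xi_i\pmod q$, where the $\xi_i$ are independent Bernoulli$(\epsilon)$ variables. Since $m_{ab}=n_{ab}\hat\theta_{ab}$,

$$E_\xi\log\frac{f(A|\hat\theta,\hat z)}{f(A|\hat\theta,y)}=\sum_{a\le b}n_{ab}\,E_\xi D\big(\hat\theta_{ab}\,\|\,\hat\theta_{a+\xi_1,b+\xi_2}\big)\le3\epsilon\,\frac{16V}\eta\,\max_{a,b}n_{ab}\le B_0\,\epsilon n\log q,$$

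where $B_0\ge2$ depends only on $\eta$. The middle step holds because each of the three nonzero values of $(\xi_1,\xi_2)$ has probability at most $\epsilon$ and shifts $[q]^2$ bijectively.

The distribution $w$ of $y$ has entropy at least $n\epsilon\log(1/\epsilon)$. By Jensen's inequality,

$$\log Z\ge\log E_\xi\frac{f(A|\hat\theta,y)}{f^*(A)\,w(y)}\ge L-B_0\,\epsilon n\log q+n\epsilon\log\frac1\epsilon.$$

Choosing $\epsilon=e^{-1}q^{-B_0}$ gives $L\le\log Z-\epsilon n$.

Since $\epsilon\le1/(2q^2)$, (6.7) yields $L\le n\log q-\epsilon n+O(\log^3n)$ whether or not $\hat z$ is balanced. For large $n$ the error term is at most $\epsilon n/2$, uniformly in $q\le\log n$. The claim follows with $B=B_0+3$. ∎

*Proof of Corollary 3.* Substitute the bounds of Proposition 1 into (3.1), noting that $d_1=1$. ∎
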